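# Partially Observable Minimum-Age Scheduling: An Order-Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the minimum-age scheduling problem of Shao, Cao, Liew, and Chen. An access point (AP) samples one of $N$ sensors per slot and learns the age of information (AoI) of a sensor only by sampling it. The sensors are refreshed by independent Bernoulli processes with known, possibly unequal, probabilities. We determine the minimum long-run sampled AoI of every such network up to an absolute constant. Specifically, we 1) define a critical age $\Lambda$ through the Fibonacci numbers, 2) prove that no policy achieves less than $\Lambda/7$, and 3) construct a ladder policy that achieves at most $21\Lambda$. For identical sensors with mean AoI $m$, the critical age is $m/N$ when $N\le m^{1/3}$ and $m^{1/\varphi}$ when $N\ge m^{1/\varphi}$, where $\varphi$ is the golden ratio. We also bound the greedy policy itself, which was previously studied through a relaxation. With untruncated AoI, it gains less than a factor of three over always sampling the best sensor, so its ratio to the optimum is unbounded.

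## I. Introduction

Monitoring and control applications are useful only when their data is recent. The *age of information* (AoI) [2] quantifies this requirement as the time since the data was generated. When sensing is unreliable, a natural remedy is to deploy many sensors, so that some of them hold recent data at any moment. This remedy helps only to the extent that the receiver can find those sensors.

### A. Minimum-age Scheduling with Hidden Ages

Shao, Cao, Liew, and Chen [1] modeled this situation as follows. Each of $N$ sensors tries to sense a common object in every slot. The $n$-th sensor succeeds with probability $q_n$, independently of everything else, so its mean AoI is $m_n=1/q_n$. An access point (AP) samples one sensor per slot, pays the AoI of that sensor, and sees nothing of the others. Mathematically, this is a restless multi-armed bandit (RMAB) with partially observable arms, and hence a partially observable Markov decision process (POMDP).

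The question addressed in this paper is: *how small can the long-run sampled AoI be, and which policy comes close to it?*

### B. Related Work

**Minimum-age scheduling** – The closest work is [1], which analyzes a relaxed greedy policy and compares it with the greedy policy by simulation. It gives three bounds.

- The relaxed policy is no worse than random sampling, whose AoI is the average of the $m_n$.
- For sufficiently many identical sensors, the relaxed policy lies between two explicit values. These are about $0.264m$ and $0.632m$ when $m$ is large and AoI truncation is negligible.
- Every policy obeys a universal lower bound. This bound holds even for an AP that sees all the AoIs, and it equals $1$ whenever $\sum_nq_n\ge1$.

For a large symmetric network, these results leave a gap of order $m$. We know of no later work that closes it. Scheduling guarantees are available for broadcast networks [3] and for uplinks with hidden local ages [4], and sensors with common observations are studied in [5]. Those works minimize the AoI held at the destination, so a stale sample is not charged its own age.

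**RMAB** – Whittle [6] decoupled the arms by enforcing the activation constraint only on average. Our lower bound starts from this idea. Guha, Munagala, and Shi [7] assembled single-arm policies into a $(2+\epsilon)$-approximation for partially observable two-state arms, and they showed that the myopic policy can lose a factor $\Omega(N)$ in that model. Our policy is also assembled from single-arm rules. Their guarantee concerns rewards, however, and an approximation ratio for a reward of the form "constant minus AoI" gives no constant ratio for the AoI. The idea of revisiting an arm at intervals that depend on its last observed state appears in [7] and in the Brownian bandits of Slivkins and Upfal [8].

**POMDP** – The greedy policy is optimal for identical, positively correlated two-state arms [9], and for identical multi-state arms under further conditions [10]. Our results show that this optimality fails for identical sensors in the present model.

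### C. Contributions

The main result, Theorem 8, is
$$\Lambda/7\le J^*\le 21\Lambda$$
for all $N$ and all $q_1,\dots,q_N\in(0,1)$. Here $J^*$ is the optimal sampled AoI and $\Lambda$ is an explicit function of the $q_n$. The proof faces two obstacles:

a) A sample that finds old data is still useful, because it limits the cost of sampling that sensor again. A lower bound must account for such information at all age scales simultaneously.

b) The AP must sample exactly one sensor in every slot. A policy must therefore avoid conflicts between sensors and control the periods in which no fresh sensor is known.

We handle a) by a recurrence inequality between two age scales, whose iteration produces the Fibonacci numbers. We handle b) by a ladder policy in which each participating sensor owns one slot of a short frame.

For untruncated AoI, we also sharpen the other two bounds of [1], and we do so for the unrelaxed greedy policy. Its AoI lies between $(m_1+1)/3$ and $m_1$, where $m_1=\min_nm_n$ (Theorem 10). For identical sensors, with ties resolved in favor of the current sensor, the greedy and relaxed greedy policies converge exponentially in $N$ to the same closed-form value (Theorem 12).

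## II. System Model

### A. Age of Information of the Sensors

In each slot, sensor $n$ has a *success* with probability $q_n\in(0,1)$. Successes are independent across sensors and slots. Let $p_n=1-q_n$ and $m_n=1/q_n$, and order the sensors so that $m_1\le\dots\le m_N$. The network is *symmetric* if all $q_n$ are equal.

**Definition 1 (AoI of sensors).** The AoI $a_n^t$ equals $1$ if sensor $n$ has a success in slot $t$, and equals $a_n^{t-1}+1$ otherwise.

The sensors start in steady state, so $\Pr(a_n^t=k)=q_np_n^{k-1}$ and $\mathbb E a_n^t=m_n$. The AoI is not truncated, except in a remark in Section VI.

### B. Sampling Policy of the AP

The AP knows the $q_n$. In slot $t\ge1$ it chooses a sensor $n^t$, using its earlier observations and possibly private randomness, and receives $X_t=a_{n^t}^t$. This is the timing of [1] with the slot index shifted by one. The performance of a policy $\mu$ and the optimal performance are
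$$J(\mu)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\mu X_t,\qquad J^*=\inf_\mu J(\mu).$$

## III. A POMDP Formulation

### A. Belief States

We omit the subscript $n$ when discussing one sensor. Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $q$. The following is the untruncated form of the belief description in [1].

**Lemma 1 (belief of one sensor).** *Suppose a sensor was last observed in slot $t-i$, with AoI $k$. Given the history before slot $t$, its AoI $a^t$ has the law of the variable that equals $G$ if $G\le i$ and $k+i$ otherwise. Its expected AoI is*
$$\bar A^t=m+p^i(k-m).\tag{1}$$

*Proof.* The history contains no information on the sensing outcomes of this sensor in slots $t-i+1,\dots,t$. Reading these outcomes backward gives the stated law. Equation (1) follows from $\mathbb E[G;G\le i]=m-p^i(i+m)$. ∎

A sensor that has never been observed has $\bar A^t=m$.

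### B. The Greedy Policy

**Definition 2 (greedy and relaxed greedy policies [1]).** The greedy policy $\mu'$ samples a sensor with the smallest $\bar A_n^t$. The relaxed greedy policy $\hat\mu'$ samples every sensor with $\bar A_n^t<\eta$, where $\eta$ brings the average number of samples per slot as close to one as possible. Its performance $J(\hat\mu')$ is the long-run AoI per sample.

## IV. The Decoupled POMDP

This section asks how often one sensor can be sampled for a given total cost. Fix any policy, a horizon $T$, and a sensor. For the analysis, add the initial AoIs $a_n^0$ to the history, so that every sensor counts as observed in slot $0$.

**Definition 3 (age ceiling).** If the last observation before slot $t$ was made in slot $t-i_t$ and returned $k$, the age ceiling is $u_t=k+i_t$.

The ceiling is determined by the history before slot $t$, and $a^t\le u_t$. Over slots $1,\dots,T$, let

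- $S$ be the expected number of samples of this sensor;
- $R$ be the expected total AoI of those samples;
- $W(x)$ be the expected number of slots with $u_t\le x$, whether or not the sensor is sampled in them.

**Proposition 2 (recurrence inequalities).** *For all real $x,y>0$,*
$$S\le W(x)+(q+1/x)R,\tag{2}$$
$$W(x)\le x+qx\,W(y)+qx^2(q+1/y)R,\tag{3}$$
$$W(x)\le qxT.\tag{4}$$

*Proof.* By Lemma 1, a sample taken at ceiling $u$ has conditional mean at least
$$\mathbb E\min\{G,u\}=\frac{1-p^u}{q}\ge\frac{1}{q+1/u},$$
where we used $p^u\le1/(1+qu)$. Therefore
$$\mathbb E\,\#\{\text{samples with }u_t>y\}\le(q+1/y)R.\tag{5}$$
Taking $y=x$ proves (2). Inequality (4) follows from $\Pr(u_t\le x)\le\Pr(a^t\le x)\le qx$.

To prove (3), call a sample in slot $t$ a *discovery* if $a^t\le\min\{i_t,x\}$. Let $D$ be the expected number of discoveries. Assign each slot $t$ with $u_t\le x$ to $\sigma=t-u_t+1$, the latest success known before slot $t$. At most $x$ slots are assigned to any one $\sigma$, and at most one such $\sigma$ is nonpositive.

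If $\sigma\ge1$, let $t'$ be the first slot at or after $\sigma$ in which the sensor is sampled. Then $t'<t$ and $a^{t'}=t'-\sigma+1\le\min\{i_{t'},x\}$. Thus this sample is a discovery, and it determines $\sigma$. It follows that $W(x)\le x(1+D)$.

By Lemma 1,
$$D\le q\,\mathbb E\sum_{t\text{ sampled}}\min\{i_t,x\}.$$
For a sample with $u_t\le y$, all the slots $t-i_t+1,\dots,t$ have ceiling at most $y$. These intervals are disjoint for distinct samples, so such samples contribute at most $W(y)$ to the expected sum. By (5), the other samples contribute at most $x(q+1/y)R$. This proves (3). ∎

Inequality (3) can be iterated along scales $x_0,x_1,\dots$. The resulting cost terms are balanced when $qx_{j+1}=(qx_j)^3/(qx_{j-1})$. This recursion motivates the next definition.

Let $F_0=0$, $F_1=1$, $F_{j+1}=F_j+F_{j-1}$, and $\varphi=(1+\sqrt5)/2$.

**Definition 4 (scales and share of a sensor).** For a target age $\lambda\ge1$ and $j\ge0$, let
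$$\beta_j=q^{F_{2j+1}}\lambda^{F_{2j+2}},\qquad d_j=q^{F_{2j}}\lambda^{F_{2j+1}-1}.$$
The *share* of the sensor is
$$d(q,\lambda)=\inf_{j\ge0}d_j=\inf\{1,\ q\lambda,\ q^3\lambda^4,\ q^8\lambda^{12},\ q^{21}\lambda^{33},\dots\}.$$

**Lemma 3 (properties of the scales).**

1. *$\beta_0=q\lambda$, $d_0=1$, and $d_{j+1}=\beta_jd_j$. For $j\ge1$, $\beta_j/\beta_{j-1}=\lambda d_j$.*
2. *If $\beta_k<1$, then $\beta_j<1$ for all $j\le k$.*
3. *If $\lambda<m^{1/\varphi}$, then $d(q,\lambda)=0$. Otherwise $d(q,\lambda)\ge1/\lambda$, the sequence $\beta_j$ is nondecreasing, and $\beta_j^2\ge\beta_{j-1}$ for $j\ge1$.*

*Proof.* Part 1 is the Fibonacci recursion. For part 2, $\beta_j<1$ is equivalent to $\lambda<m^{F_{2j+1}/F_{2j+2}}$, and these exponents decrease in $j$.

For part 3, write
$$\lambda d_j=\left(\lambda/m^{F_{2j}/F_{2j+1}}\right)^{F_{2j+1}}.$$
The exponents $F_{2j}/F_{2j+1}$ increase to $1/\varphi$. Hence $d_j\to0$ if $\lambda<m^{1/\varphi}$, and otherwise $\lambda d_j\ge1$ for every $j$. In the latter case, part 1 gives $\beta_j/\beta_{j-1}\ge1$ and $\beta_j^2/\beta_{j-1}=\lambda d_{j+1}\ge1$. ∎

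**Definition 5 (critical age).** The critical age of the network is
$$\Lambda=\min\Big\{\lambda\ge1:\ \sum_{n=1}^Nd(q_n,\lambda)\ge1\Big\}.\tag{6}$$

Each share is an infimum of continuous nondecreasing functions of $\lambda$, so it is nondecreasing and right-continuous. Since $d(q_1,m_1)=1$, the minimum exists and $\Lambda\le m_1$.

## V. The Ladder Policy

Sampling a stale sensor is expensive, so the AP should do it rarely. Once a sensor is found to be moderately fresh, it is cheaper to sample and can be watched more closely. Its next success is then caught at a smaller age. The ladder policy repeats this step until the age is of order $\Lambda$.

Throughout this section,
$$\lambda=\Lambda,\qquad B_0=\lceil4\lambda\rceil\le5\lambda,\qquad\alpha=1-1/e.$$
If $m_1\le B_0$, the ladder policy always samples sensor 1 and achieves $m_1\le5\lambda$. In the construction below we therefore assume $m_n>B_0$ for all $n$.

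### A. The Ladder of One Sensor

Consider a sensor with positive share. For $j\ge1$, let $B_j$ be the smallest number of the form $2^iB_0$, with integer $i\ge0$, that is at least $\min\{4m\beta_j,m\}$. The same rule gives $B_0$ at $j=0$. Let $K\ge1$ be the first index with $B_K\ge m$.

**Lemma 4 (stage lengths).** *The index $K$ is finite, $B_K<2m$, and $4\beta_j\le qB_j<1$ for $j<K$. For $1\le j\le K$, the ratio $B_j/B_{j-1}$ is an integer in $[2,\,2\lambda d_j]$.*

*Proof.* As long as $B_j<m$, we have $4\beta_j\le qB_j<1$. Lemma 3 then gives $\beta_{j+1}\ge\sqrt{\beta_j}>2\beta_j$, so $K$ is finite.

Since $\min\{4m\beta_j,m\}\ge4\lambda>B_0/2$, the rounding gives $B_j<2\min\{4m\beta_j,m\}$. Hence $B_K<2m$ and $B_j/B_{j-1}\le2\beta_j/\beta_{j-1}=2\lambda d_j$. Finally,
$$B_j\ge\min\{8m\beta_{j-1},m\}>B_{j-1},$$
and the ratio is a power of two. ∎

**Definition 6 (ladder).** Time is divided into *epochs* of $2B_K$ slots. In the epoch consisting of slots $t_0+1,\dots,t_0+2B_K$, stage $K$ starts at $t_0$.

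A stage $j$ that starts at $t$ requests samples in slots
$$t+B_{j-1},\ t+2B_{j-1},\ \dots,\ t+B_j,$$
stopping at the first one whose AoI is at most $B_{j-1}$. If there is such a sample, the stage *passes*. For $j\ge2$, stage $j-1$ then starts in that slot. Passing stage 1 is called a *delivery*. After a delivery or a failed stage, the ladder makes no further request in the epoch.

The stages fit in an epoch because $\sum_{j=1}^KB_j\le2B_K$. All requests fall in slots congruent to $t_0$ modulo $B_0$. At a delivery, the AoI is at most $B_0$.

Stage $j$ passes exactly when the sensor has a success in the $B_j$ slots after its start. Given the past, this has probability $\theta_j=1-p^{B_j}$. The stage outcomes and their times within an epoch depend only on the successes in that epoch, so they are independent across epochs. The delivery probability per epoch and the delivery rate per slot are
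$$w=\prod_{j=1}^K\theta_j,\qquad\rho=\frac{w}{2B_K}.$$

### B. Performance of the Ladder Policy

The analysis has three steps.

**Step 1:** Bound the delivery rate and the cost of one ladder.

**Step 2:** Bound the probability of a long interval without a delivery.

**Step 3:** Combine several ladders into a policy with one sample per slot.

*1) Delivery rate and cost*

**Proposition 5.** *A ladder has $\rho\ge d(q,\lambda)/(5\lambda)$. The expected total AoI of its requested samples is at most $11\lambda^2w$ per epoch, that is, $11\lambda^2\rho$ per slot.*

*Proof.* We have $\theta_j\ge1-e^{-qB_j}\ge\alpha\min\{qB_j,1\}$. Thus $\theta_K\ge\alpha$, and $\theta_j\ge4\alpha\beta_j\ge\frac52\beta_j$ for $1\le j<K$. By Lemma 3,
$$\prod_{l=1}^{j-1}\theta_l\ge\Big(\frac52\Big)^{j-1}\frac{d_j}{\beta_0}=\Big(\frac52\Big)^{j-1}\frac{md_j}{\lambda},\qquad1\le j\le K.\tag{7}$$
The function $(1-e^{-z})/z$ is decreasing and $qB_K<2$, so
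$$\frac{\theta_K}{2B_K}\ge\frac{q(1-e^{-2})}{4}\ge\frac q5.$$
Together with (7) for $j=K$, this gives $\rho\ge d_K/(5\lambda)\ge d(q,\lambda)/(5\lambda)$.

Stage $j$ is entered with probability $\prod_{l>j}\theta_l$ and makes at most $2\lambda d_j$ requests. If $j<K$, the AoI is at most $B_j$ at its start, so each request costs at most $2B_j\le2m\theta_j/\alpha$. The possible request slots of stage $K$ are fixed in advance, and the AoI in each has mean $m\le2m\theta_K/\alpha$. In both cases, the expected cost of stage $j$ is at most
$$\frac{4\lambda md_j}{\alpha}\prod_{l=j}^K\theta_l\le\frac{4\lambda^2w}{\alpha}\Big(\frac25\Big)^{j-1},$$
by (7). The sum over $j$ is at most $20\lambda^2w/(3\alpha)<11\lambda^2w$. ∎

*2) Intervals without a delivery*

Give the sensor an offset $r\in\{1,\dots,B_0\}$. Start its first epoch at $t_0=r+B_0U$, where the *phase* $U$ is uniform on $\{0,\dots,2B_K/B_0-1\}$ and independent of the successes.

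**Proposition 6.** *For an integer $\ell\ge0$, any $\ell B_0$ consecutive slots after slot $2B_K$ contain no delivery with probability at most $\exp(-\alpha\rho\ell B_0)$.*

*Proof.* Let $Z(U)$ be the expected number of deliveries in the interval, given $U$. The interval contains $\ell$ slots congruent to $r$ modulo $B_0$. Averaging over $U$, each is a delivery slot with probability $\rho B_0$. Hence $\mathbb EZ(U)=\rho\ell B_0$.

Given $U$, the delivery probabilities are periodic and sum to $w$ over a period of $2B_K$ slots. Thus $Z(U)=z+\xi(U)$, where $z=w\lfloor\ell B_0/(2B_K)\rfloor$ and $0\le\xi(U)\le w\le1$.

Given $U$, the epochs are independent and each has at most one delivery. The conditional probability of no delivery is therefore at most $e^{-Z(U)}$. Since $e^{-\xi}\le1-\alpha\xi$ on $[0,1]$,
$$\mathbb Ee^{-Z(U)}\le e^{-z-\alpha\mathbb E\xi}\le e^{-\alpha\mathbb EZ(U)}.\qquad∎$$

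*3) Combining the ladders*

By (6) and Proposition 5, the delivery rates of the sensors with positive share sum to at least $1/(5\lambda)$. Choose an inclusion-minimal set $\mathcal S$ of these sensors whose total rate $\rho_{\mathcal S}$ is at least $1/(5\lambda)$.

By Lemma 3 and Proposition 5, each rate is at least $1/(5\lambda^2)$. Each rate is also at most $1/(2B_K)\le1/(16\lambda)$. Minimality gives
$$|\mathcal S|<\lambda+1\le B_0,\qquad\frac1{5\lambda}\le\rho_{\mathcal S}\le\frac{21}{80\lambda}.\tag{8}$$

**Definition 7 (the ladder policy $\mu^{\rm L}$).** The sensors in $\mathcal S$ run their ladders with distinct offsets and independent phases. If a ladder requests a slot, the AP samples its sensor. In every other slot, the AP samples the sensor that made the most recent delivery, or sensor 1 if there has been none. The ladders ignore these other samples.

Distinct offsets exist by (8), and they ensure that requests never collide.

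**Theorem 7 (performance of the ladder policy).** *In every network, $J(\mu^{\rm L})\le21\Lambda$.*

*Proof.* The case $m_1\le B_0$ was settled above. Otherwise, by Proposition 5 and (8), the requested samples cost at most $11\lambda^2\rho_{\mathcal S}<3\lambda$ per slot.

For the other samples, let $\ell_t$ be the least $\ell\ge1$ such that the $\ell B_0$ slots before $t$ contain a delivery, with $\ell_t=\infty$ if there is none. Let $t_1$ be the largest epoch length, and for large $t$ let $L_t=\lfloor(t-1-t_1)/B_0\rfloor$. The ladders are independent, so Proposition 6 gives
$$\Pr(\ell_t>\ell)\le e^{-\alpha\rho_{\mathcal S}\ell B_0},\qquad0\le\ell\le L_t.$$

On the event $\ell_t\le L_t$, the sensor with the most recent delivery has AoI at most $(\ell_t+1)B_0$. This event contributes at most
$$B_0+B_0\sum_{\ell\ge0}e^{-\alpha\rho_{\mathcal S}\ell B_0}\le2B_0+\frac1{\alpha\rho_{\mathcal S}}\le10\lambda+8\lambda$$
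to the expected cost of an unrequested sample in slot $t$.

The complementary event has probability tending to zero. Since $X_t\le\sum_na_n^t$ has a bounded second moment, its contribution also tends to zero. The total is at most $21\lambda$. ∎

## VI. Lower and Upper Bounds

We first show that the critical age determines the optimal performance.

**Theorem 8 (matching universal bounds).** *For every $N\ge1$ and all $q_1,\dots,q_N\in(0,1)$,*
$$\frac{\Lambda}{7}\le J^*\le J(\mu^{\rm L})\le21\Lambda.$$
*The lower bound also holds for policies that take one sample per slot only on average.*

*Proof.* The upper bound is Theorem 7. For the lower bound, see Appendix A. ∎

**Corollary 9 (symmetric networks).** *If all sensors have mean AoI $m$, then*
$$\Lambda=\sup_{k\ge1}\left(\frac{m^{F_{2k}}}{N}\right)^{1/(F_{2k+1}-1)}.\tag{9}$$
*Let $\nu_k=(F_{2k+1}-1)/F_{2k+2}$. The $k$-th term attains the supremum when $m^{\nu_{k-1}}\le N\le m^{\nu_k}$. If $N\ge m^{1/\varphi}$, then $\Lambda=m^{1/\varphi}$.*

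*Proof.* See Appendix B. ∎

No number of identical sensors can therefore push the sampled AoI below $m^{1/\varphi}/7$, although for $N\ge m$ the freshest sensor has an expected AoI below $2$.

We next turn to the greedy policy.

**Theorem 10 (the greedy policy in any network).** *Under any tie-breaking rule,*
$$\frac{m_1+1}{3}\le J(\mu')\le m_1.$$

*Proof.* See Appendix C. ∎

**Corollary 11 (loss of the greedy policy).** *In every network,*
$$\frac{m_1}{63\Lambda}\le\frac{J(\mu')}{J^*}\le\frac{7m_1}{\Lambda}\le7\min\{N,\ m_1^{1/\varphi^2}\}.$$
*In a symmetric network, the ratio is at least $N/63$ if $N\le m^{1/3}$, and at least $m^{1/\varphi^2}/63$ if $N\ge m^{1/\varphi}$.*

*Proof.* The inequality $d(q,\lambda)\le q\lambda$ gives $\Lambda\ge m_1/N$, and Lemma 3 gives $\Lambda\ge m_1^{1/\varphi}$. Combine these with Theorems 8 and 10, Corollary 9, and $1-1/\varphi=1/\varphi^2$. ∎

**Remark (truncated AoI).** The analysis in [1] replaces each AoI by its minimum with a large integer $M$. Theorem 8 is unchanged whenever $M\ge m_N$. Indeed, the ladders only compare AoIs with numbers below $M$, and truncation lowers their cost. For the lower bound, reveal the untruncated AoI at each sample. Then (5) holds for the truncated cost whenever $y\le M$, and Appendix A uses only such thresholds. For $M\ge m_N$, Appendix C also gives $J(\mu')\ge m_1/6$, so the loss of the greedy policy remains unbounded.

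Finally, for large symmetric networks with untruncated AoI, the interval of [1] can be replaced by a single value.

**Theorem 12 (greedy policies in symmetric networks).** *In a symmetric network, let $\zeta=\lfloor m\rfloor$, $\delta=\zeta+1-m$, and*
$$J_\infty=m-\frac{p^{\zeta+1}\left(\delta+mp^{\zeta+1}\right)}{1-p^{\zeta+1}-\zeta qp^{\zeta}}.\tag{10}$$

1. *If ties are resolved in favor of the sensor sampled last, then $|J(\mu')-J_\infty|\le2m^4p^N/\delta$.*
2. *If the relaxed greedy policy has $\eta>m$ and takes at most two samples per slot on average, then $|J(\hat\mu')-J_\infty|\le2m^4p^{N/2-1}/\delta$.*

*Proof.* See Appendix D. ∎

A threshold $\eta\le m$ takes no samples, so its rate is at distance one from the target rate. Hence any threshold calibrated as in Definition 2 that samples at all satisfies the conditions of part 2.

## VII. Numerical Results

This section evaluates the formulas above for symmetric networks. Corollary 9 gives the following regimes.

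| Number of sensors | Critical age $\Lambda$ |
|---|---|
| $1\le N\le m^{1/3}$ | $m/N$ |
| $m^{1/3}\le N\le m^{1/2}$ | $(m^3/N)^{1/4}$ |
| $m^{1/2}\le N\le m^{4/7}$ | $(m^8/N)^{1/12}$ |
| $m^{4/7}\le N\le m^{3/5}$ | $(m^{21}/N)^{1/33}$ |
| $\vdots$ | $\vdots$ |
| $N\ge m^{1/\varphi}$ | $m^{1/\varphi}\approx m^{0.618}$ |

In the first regime, the AP is within a constant factor of one that sees all the AoIs. Beyond it, each doubling of $N$ gains at most a factor $2^{1/4}$ in $\Lambda$.

Formula (10) gives $J_\infty=1.75$, $3.52$, and $6.15$ for $p=0.5$, $0.8$, and $0.9$. At $p=0.9$, the gain over random sampling is $3.85$. This is close to the gain of about $3.8$ simulated in [1] with $N=4$, although our error bound is not informative for so few sensors. As $m\to\infty$,
$$\frac{J_\infty}{m}\to1-\frac1{e(e-2)}\approx0.488,$$
compared with the earlier interval $[0.264,\,0.632]$.

## VIII. Conclusion

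This paper determined, up to an absolute constant, the minimum sampled AoI of any network of independent Bernoulli sensors with hidden ages. The answer is the critical age $\Lambda$. The lower bound comes from a recurrence between age scales, and the ladder policy moves sensors through the same scales.

The greedy policy never leaves a fresh sensor to look for a fresher one. It therefore gains only a constant factor from additional sensors. The relaxation of [1] describes it accurately in large symmetric networks, but both policies are far from optimal there when successes are sufficiently rare. We have not optimized the constants $7$ and $21$, and the exact optimal policy remains unknown.

## Appendix A

This appendix proves the lower bound in Theorem 8. The case $\Lambda=1$ is trivial, so let $1\le\lambda<\Lambda$. By (6), there are indices $k_n$ with
$$\sum_{n=1}^Nd_{k_n}(q_n,\lambda)<1.\tag{11}$$

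Fix a sensor and write $k=k_n$. Since $d_0=1$, we have $k\ge1$. If $\beta_{k-1}\ge1$, then $d_{k-1}\le d_k$, and we may decrease $k$ while preserving (11). We can thus assume $\beta_{k-1}<1$. By Lemma 3, $\beta_j<1$ for all $j<k$.

For $0\le j<k$, define
$$x_j=\frac{m\beta_j}{3},\qquad V_j=3^{-j}d_jW(x_j).$$
Then $x_0=\lambda/3$ and $q+1/x_j\le4/(3x_j)$. Inequality (2) gives
$$S\le V_0+\frac{4R}{\lambda}.$$

For $1\le j<k$, apply (3) with $x=x_{j-1}$ and $y=x_j$, and multiply by $3^{-(j-1)}d_{j-1}$. By Lemma 3,
$$3^{-(j-1)}d_{j-1}\,qx_{j-1}=3^{-j}d_j,\qquad\frac{d_jx_{j-1}}{x_j}=\frac1\lambda.$$
Therefore
$$V_{j-1}\le V_j+\frac43\,3^{-j}\,\frac R\lambda+O(1),$$
where $O(1)$ is independent of $T$. Finally, (4) gives $V_{k-1}\le3^{-k}d_kT\le d_kT/3$. Adding these inequalities and using $\sum_{j\ge1}3^{-j}=1/2$ yields
$$S\le\frac{d_kT}{3}+\frac{14R}{3\lambda}+O(1).$$

Now sum over the sensors. The sampling constraint, exact or on average, gives $\sum_nS_n=T+o(T)$. By (11),
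$$\frac{2T}{3}\le\frac{14}{3\lambda}\sum_nR_n+o(T).$$
Thus $\liminf_{T}T^{-1}\sum_nR_n\ge\lambda/7$. Letting $\lambda\uparrow\Lambda$ completes the proof. ∎

## Appendix B

This appendix proves Corollary 9. In a symmetric network, the condition in (6) says that $Nd_k\ge1$ for every $k\ge1$. Solving each inequality for $\lambda$ gives (9). The supremum exceeds $1$ because its terms tend to $m^{1/\varphi}$.

Let $\lambda$ be the $k$-th term, so that $Nd_k=1$. By Cassini's identity $F_{j-1}F_{j+1}-F_j^2=(-1)^j$, the range $m^{\nu_{k-1}}\le N\le m^{\nu_k}$ is equivalent to
$$m^{F_{2k+1}/F_{2k+2}}\le\lambda\le m^{F_{2k-1}/F_{2k}}.$$
In this range, $\beta_j\le1$ for $j<k$ and $\beta_j\ge1$ for $j\ge k$. Hence $d_k$ is the smallest $d_j$. All the inequalities $Nd_j\ge1$ then hold, and $\lambda=\Lambda$.

The last assertion follows from Lemma 3: the share is zero below $m^{1/\varphi}$ and is at least $m^{-1/\varphi}$ at $\lambda=m^{1/\varphi}$. ∎

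## Appendix C

This appendix proves Theorem 10. For the upper bound,
$$\mathbb EX_t=\mathbb E\min_n\bar A_n^t\le\mathbb E\bar A_1^t=m_1.\tag{12}$$

For the lower bound, we claim that every sensor not sampled in slot $t$ has $\bar A_n^t\ge m_1$. This holds at $t=1$. If it holds at $t$, those $N-1$ sensors satisfy
$$\bar A_n^{t+1}=1+p_n\bar A_n^t\ge1+p_1m_1=m_1.\tag{13}$$
At most one sensor is then below $m_1$ in slot $t+1$. If there is one, the greedy policy samples it. This proves the claim.

Let $L=\lfloor m_1\rfloor$. If $X_t=k<L$, the sampled sensor has expected AoI $1+p_nk<m_1$ in the next slot. By (13), it is sampled again. Hence $X_{t+1}=k+1$ with conditional probability $p_n\ge1-1/L$.

Choose horizons along which $T^{-1}\sum_{t\le T}\Pr(X_t=k)$ converges, say to $f_k$, for every $k\le L$. For $1\le k<L$,
$$f_{k+1}\ge\Big(1-\frac1L\Big)f_k\ge\frac{L-k}{L+1-k}f_k.$$
Thus $f_k/(L+1-k)$ is nondecreasing in $k$. The distribution on $\{1,\dots,L\}$ with weights proportional to $L+1-k$ has mean $(L+2)/3$. Chebyshev's sum inequality with these weights gives
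$$\sum_{k\le L}kf_k\ge\frac{L+2}{3}\sum_{k\le L}f_k.$$
All other samples have AoI greater than $L\ge(L+2)/3$. Therefore $J(\mu')\ge(L+2)/3\ge(m_1+1)/3$. ∎

If the AoI is truncated at $M\ge m_N$, then $\min\{a,M-1\}\ge(1-1/M)a$ for $a\le M$. An unsampled sensor therefore satisfies $\bar A_n^{t+1}\ge1+p_1(1-1/M)\bar A_n^t$. The fixed point of this map,
$$m'=\frac1{1-p_1(1-1/M)},$$
lies in $[m_1/2,m_1]$, and every steady-state mean is at least $m'$. The same proof with $m'$ in place of $m_1$ gives $J(\mu')\ge m_1/6$.

## Appendix D

This appendix proves Theorem 12 by comparing both policies with one Markov chain.

### A. The Limiting Chain

Let $Q$ be the following transition kernel. From $k\le\zeta$, it moves to $1$ with probability $q$ and to $k+1$ otherwise. From $k>\zeta$, it moves to an independent copy of $G$. Every row puts mass $q$ on state $1$, so there is a unique stationary law $\psi$. With $s=\sum_{k>\zeta}\psi_k$, the balance equations give
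$$\psi_k=\begin{cases}qp^{k-1}\,(1+(k-1)s),&k\le\zeta+1,\\ sqp^{k-1},&k>\zeta+1,\end{cases}\qquad s=\frac{qp^\zeta}{1-p^{\zeta+1}-\zeta qp^\zeta}.$$

The mean of row $k$ is $c(k)=m+p(k-m)\mathbf 1_{\{k\le\zeta\}}\in[1,m]$. Let $\bar c$ be the mean of $\psi$, and let
$$z=\sum_{k>\zeta}(k-m)\psi_k=s\,(\delta+mp^{\zeta+1}).$$
Stationarity gives $\bar c-m=p(\bar c-m-z)$. Hence $\bar c=m-pz/q=J_\infty$.

The common mass $q$ also implies that $Q$ contracts the oscillation (supremum minus infimum) of a bounded function by the factor $p$. Thus $h=\sum_{t\ge0}(Q^tc-J_\infty)$ converges uniformly, has oscillation at most $m^2$, and satisfies
$$c+Qh=h+J_\infty.\tag{14}$$

Consider two successive sampled AoIs $Y$ and $Y'$ with the following properties:

1. If $Y\le\zeta$, then $Y'$ comes from the same sensor in the next slot.
2. If $Y>\zeta$, then $Y'$ comes from a sensor that either has never been sampled or was last observed with an AoI $k>\zeta$, say $i$ slots earlier.

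Let $\Delta=p^i(k-m)$ in the last case, and $\Delta=0$ otherwise. When $\Delta=0$, the conditional law of $Y'$ is $Q(Y,\cdot)$. In the last case, Lemma 1 shows that this law has mean $m+\Delta$ and is within total variation distance $p^i\le\Delta/\delta$ of $Q(Y,\cdot)$. By (14),
$$\big|\mathbb E[Y'+h(Y')\mid\text{past}]-h(Y)-J_\infty\big|\le\Big(1+\frac{m^2}{\delta}\Big)\Delta\le\frac{2m^2}{\delta}\Delta.\tag{15}$$

### B. The Greedy Policy

If $X_t\le\zeta$, the current sensor has expected AoI at most $m$ in the next slot. By (13) and the tie rule, it is sampled again. A sensor is therefore left only after an observation above $\zeta$, and $(X_t,X_{t+1})$ has properties 1 and 2.

Suppose $X_t>\zeta$. If some sensor has never been sampled, the greedy choice gives $\Delta=0$. Otherwise, the $N$ most recent observations of the $N$ sensors lie in distinct slots, so one was made in a slot $t+1-i$ with $i\ge N$. The greedy policy minimizes the excess of (1) over $m$, so
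$$\Delta\le\sum_{i=N}^{t}p^iX_{t+1-i}.$$
By (12), $\mathbb E\Delta\le m^2p^N$. Take expectations in (15) and average over $t$. The bounded terms involving $h$ telescope, which proves part 1.

### C. The Relaxed Greedy Policy

After observing AoI $k$, the policy samples that sensor again after $\gamma_k$ slots, where $\gamma_k$ is the least $i\ge1$ with $p^i(k-m)<\eta-m$. The successive samples of one sensor thus have properties 1 and 2, with $\Delta<\eta-m$.

These samples form a Markov chain whose rows all put mass $q$ on state $1$. Let $Y$ have its stationary law. Row $k$ has mean at most $m+pk$, so $J(\hat\mu')=\mathbb EY\le m^2$. Averaging (15) under the stationary law gives
$$|J(\hat\mu')-J_\infty|\le2m^2\varepsilon/\delta,\qquad\varepsilon=\min\{\eta-m,1\}.$$
When $\eta-m>1$, this holds simply because both values lie in $[1,m^2]$.

The minimality of $\gamma_k$ implies $p^{1-\gamma_k}\le k/\varepsilon$ for every $k$. The total sampling rate is $N/\mathbb E\gamma_Y\le2$. By Jensen's inequality,
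$$p^{1-N/2}\le p^{1-\mathbb E\gamma_Y}\le\mathbb E\,p^{1-\gamma_Y}\le m^2/\varepsilon.$$
Hence $\varepsilon\le m^2p^{N/2-1}$, which proves part 2. ∎
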